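# Identifying a Causal Model with Unobservables from a Survey That Changes Behavior

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that self-reports can identify a complete causal model even when the survey changes both the choice and the outcome, and the reporting errors depend on both. The choice and the outcome take finitely many values. The unobservable is a fixed characteristic, possibly continuous and multidimensional, whose distinct values report differently. Respondents are randomly assigned to one of several questionnaires or to none. After the outcome they give four conditionally independent and identically distributed answers, whose errors do not depend directly on the earlier questionnaire. Completeness of these answers is equivalent to an equality among observables. When it holds, we obtain the sharp identified set of the undisturbed causal model. With a binary choice and outcome, a $d$-dimensional unobservable and smooth positive response probabilities, $d+2$ questionnaires before the choice and $d+2$ after it generically reduce this set to a point. In the model class considered, neither the four answers nor the $d+2$ questionnaires before the choice can be reduced.

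## 1 Introduction

Suppose that an outcome $Y$ responds to an observed choice $X$ and to an unobserved characteristic $U$, which is the only confounder. The joint distribution of $(Y,X,U)$ is then a complete causal model. For a binary choice it gives the distribution of

$$CE(U)=E(Y\mid X=1,U)-E(Y\mid X=0,U),$$

and hence the average treatment effect (ATE) and the average effect on the treated.

Hu (2021) recovers this model from two self-reports of a discrete $U$. One report, $Z$, is collected before the outcome and the other, $W$, after it. Besides rank, eigenvalue and ordering conditions, the argument requires

$$f_{Y|Z,X,U}=f_{Y|X,U},\qquad f_{W|Y,X,Z,U}=f_{W|Y,U},\tag{1}$$

and it requires that being surveyed leave behavior unchanged. These are demanding conditions. Being surveyed can change later behavior (Zwane et al., 2011), and people may describe themselves in ways that justify their choices. Hu asks how surveys should be designed, and what is identified when such restrictions are relaxed.

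We drop both equations in (1), apart from the exclusion of $Z$ from later reporting errors, and we let the survey affect $X$ and $Y$. The disturbance then becomes the source of identification. A questionnaire moves people between the cells defined by $(X,Y)$, but it does not change how many people have a given $U$. Whatever mass of one type leaves a cell must arrive in the others. Matching departures with arrivals shows which respondents in different cells share the same $U$, although they report it in unrelated ways. A group that receives no questionnaire then supplies the undisturbed model.

The results, under the assumptions of Section 2, are as follows.

- With four repeated answers, completeness is a property of the observed distribution. When it holds, the distribution of reporting behavior in each cell is identified, even against models that are not assumed complete (Theorem 1).
- Under completeness, the sharp identified set is the solution set of an explicit linear transport problem (Theorem 2).
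- If, in addition, distinct values of $U$ report differently and react differently enough to the questionnaires, the set is a point (Theorem 3). For smooth models with enough questionnaires, the condition on reactions is generic (Theorem 4). No eigenvalue, monotonicity or centering condition is used.
- The number of answers is minimal, and so is the number of questionnaires before a binary choice (Theorem 5).

The design has a cost. It needs randomization and a repeated question, and the questionnaires must not alter $U$ itself. Our assumptions are therefore not nested with those of Hu (2021). Section 4 gives conditions under which the data reveal their failure.

Earlier methods build on Hu (2008), Hu and Schennach (2008) and Hu and Shum (2012). When every measurement depends on a conditioning variable, the latent labels can be permuted separately at each of its values, as Allman et al. (2015) show for binary networks. Deaner (2023) and Guo et al. (2026) address this with a proxy that is excluded from such dependence, a known labeling functional, or rank invariance. We need none of these.

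Our two main steps have close precedents. Theorem 1 uses the flat-extension idea of Curto and Fialkow (1996). It extends to arbitrary mixing distributions a result of Vandermeulen and Scott (2019), that four draws determine a finite mixture of linearly independent components. The conservation equation is the one behind the instrumental variable methods of Chernozhukov and Hansen (2005) and Vuong and Xu (2017). They solve it for an observed scalar that is monotone in the unobservable, whereas we match latent distributions with no ordering. Aguirregabiria and Mira (2019) use independence to match finitely many latent types across covariate values.

Section 2 describes the procedure and Section 3 gives the identification results. Section 4 treats shorter procedures and validation. Section 5 summarizes, and the Appendix contains the proofs.

## 2 An Invasive Self-Report Approach

Let $X$ and $Y$ take values in finite sets $\mathcal X$ and $\mathcal Y\subset\mathbb R$, each with at least two elements. Call $C=(X,Y)$ the respondent's cell. The unobservable has an unknown distribution $\pi$ on an unknown space $\mathcal U$. All spaces are standard Borel and all maps are measurable. The procedure has two steps.

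1. Assign each respondent at random to an arm $Q$ in a finite set $\{0\}\cup\mathcal E\cup\mathcal L$. Arm $0$ receives no questionnaire. An early arm $q\in\mathcal E$ receives one before choosing $X$. A late arm $q\in\mathcal L$ receives one after choosing $X$ and before $Y$ is realized. Let $Z$ denote the answers.
2. After $Y$ is realized, put one question about $U$ to every respondent four times. Let $W_1,\dots,W_4$ denote the answers.

The questionnaire and the answers $Z$ may affect any later choice or outcome in any way. For $c=(x,y)$ write

$$p_{qc}(u)=\Pr(C=c\mid Q=q,U=u)=e_q(x|u)\,f_q(y|x,u).$$

The target is the undisturbed model $(\pi,e_0,f_0)$.

**Assumption 1 (Randomization)** *$Q$ is independent of $U$ and every arm has positive probability. For late arms, $e_q=e_0$. For all $c$ and $u$, $p_{0c}(u)>0$.*

**Assumption 2 (Repeated question)** *Given $(Q,Z,C,U)$, the answers $W_1,\dots,W_4$ are independent draws from an unknown distribution $\kappa_C(U)$.*

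The maps $\kappa_c$ of different cells need not be related. We call the random distribution $\Theta=\kappa_C(U)$ the respondent's *reporting law*.

**Assumption 3 (Relevance)** *For every $q$ and $c$, the ratio $p_{qc}(u)/p_{0c}(u)$ depends on $u$ only through $\kappa_c(u)$.*

Assumption 3 holds whenever each $\kappa_c$ is one-to-one, that is, whenever distinct values of $U$ report differently.

A model is *admissible* if it satisfies Assumptions 1–3, on any latent space. The values of $U$ have no intrinsic labels, so we describe each by its *type*

$$T(u)=\big(\kappa_c(u),\,p_{0c}(u)\big)_c .$$

The distribution of $T(U)$ determines $(\pi,e_0,f_0)$ and the reporting errors, up to relabeling $U$ and merging values of the same type. We say that the complete model is *identified* if all admissible models that generate the distribution of $(Q,Z,X,Y,W_1,\dots,W_4)$ have the same distribution of types.

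## 3 Nonparametric Identification

We first work within a cell, using the following condition on the true model.

**Assumption 4 (Completeness)** *Conditional on each cell, if $h(\Theta)$ is square integrable and $E[h(\Theta)\mid W_1]=0$, then $h(\Theta)=0$ almost surely.*

This condition concerns a latent variable, but four answers make it observable. For bounded functions $g$ and $b$, Assumption 2 gives

$$E\Big[\big(g(W_1)g(W_2)-b(W_1)\big)\big(g(W_3)g(W_4)-b(W_3)\big)\,\Big|\,C=c\Big]
=E\Big[\Big(\big(\textstyle\int g\,d\Theta\big)^2-\int b\,d\Theta\Big)^2\,\Big|\,C=c\Big].\tag{2}$$

Let $\delta_c(g)$ be the infimum of the left side over bounded $b$. It is zero when a function of one answer can imitate the product of two. Define also

$$\nu_{qc}(B)=\Pr(C=c,\ \Theta\in B\mid Q=q).$$

**Theorem 1** *Under Assumption 2, Assumption 4 holds if and only if $\delta_c(g)=0$ for every cell $c$ and every bounded $g$. In that case, all models that satisfy Assumption 2 and generate the observed distribution have the same measures $\nu_{qc}$.*

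The proofs of this and all later results are in the Appendix. Theorem 1 is a statement about the population. It does not supply a uniformly valid test of completeness, of the kind studied by Canay et al. (2013).

It remains to join the cells. Since $p_{0c}>0$, the derivatives

$$r_{qc}=d\nu_{qc}/d\nu_{0c}$$

exist, and Theorem 1 identifies them. Consider a candidate type $(\theta_c,\rho_c)_c$, where each $\theta_c$ is a reporting law and $\rho$ is a strictly positive probability vector. In arm $q$ this type must fall in cell $c$ with probability $\rho_c r_{qc}(\theta_c)$. These probabilities sum to one, and a late arm cannot change $X$. Hence

$$\sum_{c}\rho_c\,\big(r_{qc}(\theta_c)-1\big)=0\qquad(q\in\mathcal E),\tag{3}$$

$$\sum_{y}\rho_{xy}\,\big(r_{q,xy}(\theta_{xy})-1\big)=0\qquad(q\in\mathcal L,\ x\in\mathcal X).\tag{4}$$

Let $\Gamma$ be the set of distributions $\gamma$ of candidate types that satisfy (3) and (4) almost surely, and for which

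$$\int\rho_c\,1\{\theta_c\in B\}\,d\gamma=\nu_{0c}(B)\qquad\text{for all }c\text{ and }B.\tag{5}$$

**Theorem 2** *Under Assumptions 1–4, the sharp identified set for the distribution of types is $\Gamma$.*

The set $\Gamma$ is convex and the ATE is linear in $\gamma$. Sharp bounds on the ATE are therefore the values of two linear programs, in general infinite-dimensional. At one extreme, the questionnaires have no effect and (3) and (4) are vacuous.

**Corollary 1** *Suppose that Assumptions 1–4 hold, $X,Y\in\{0,1\}$, each $\nu_{0c}$ is nonatomic, and $p_{qc}=p_{0c}$ for all $q$ and $c$. Then the identified set for the ATE is*

$$\big(-\Pr(Y\ne X),\ \Pr(Y=X)\big).$$

*Every value in it is attained by a model with scalar $U$ and one-to-one maps $\kappa_c$ that satisfies Assumptions 1–4.*

Apart from its endpoints, this is the interval that Manski (1990) obtains with no survey at all. Without restrictions such as (1), a survey that disturbs nothing says nothing further about the ATE.

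For the other extreme, collect the effects of the questionnaires in the vectors

$$D_x(u)=\big(e_q(x|u)-e_0(x|u)\big)_{q\in\mathcal E},\qquad
D_{xy}(u)=\big(f_q(y|x,u)-f_0(y|x,u)\big)_{q\in\mathcal L}.$$

They satisfy $\sum_xD_x=0$ and $\sum_yD_{xy}=0$. Call a family $(G_1,\dots,G_k)$ with zero sum *separating* if there is a $\pi$-null set such that, for $u_1,\dots,u_k$ outside it and $\lambda_1,\dots,\lambda_k>0$,

$$\sum_i\lambda_iG_i(u_i)=0\quad\Longrightarrow\quad u_1=\dots=u_k\ \text{ and }\ \lambda_1=\dots=\lambda_k.$$

For $k=2$ this means that, outside a null set, $G_1$ is nonzero and its direction $G_1/|G_1|$ is one-to-one.

**Assumption 5** *(i) Each $\kappa_c$ is one-to-one. (ii) For each $x$, the family $(D_{xy})_y$ is separating. (iii) The family $(D_x)_x$ is separating.*

With a binary outcome the matching is explicit. Put $v_y(\theta)=(r_{q,xy}(\theta)-1)_{q\in\mathcal L}$, so that

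$$v_y\big(\kappa_{xy}(u)\big)=D_{xy}(u)/f_0(y|x,u).$$

A reporting law $\theta$ in cell $(x,0)$ and a law $\theta'$ in cell $(x,1)$ come from the same $u$ exactly when $v_0(\theta)$ and $v_1(\theta')$ point in opposite directions. For that $u$,

$$f_0(1|x,u)=\frac{|v_0(\theta)|}{|v_0(\theta)|+|v_1(\theta')|}.$$

The early arms join the values of $x$ in the same way.

**Theorem 3** *Suppose that the true model satisfies Assumptions 1–4 and 5(i).*

*(a) Under Assumptions 5(ii) and 5(iii), the complete model is identified.*

*(b) If $X$ is binary, Assumption 5(iii) is necessary for identification.*

*(c) Suppose that $\kappa_{xy}$ does not depend on $x$. Then Assumption 5(ii) alone identifies the complete model among admissible models whose reporting maps are one-to-one and do not depend on $x$.*

In part (a), competing models may have any latent dimension and are not required to satisfy Assumptions 4 and 5. Part (c) keeps the timing of Hu (2021) and the second equation in (1), and needs no early arms.

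**Example.** Let $U$ be uniform on $[0,1]$, let $X$ and $Y$ be binary, and let $e_0$ and $f_0$ be any probabilities bounded away from zero and one. Two early questionnaires raise $\Pr(X=1\mid U=u)$ by $\eta$ and $\eta u$, for a small $\eta>0$. Two late ones raise the outcome probability by the same amounts. The direction of $(1,u)$ determines $u$, so all the families are separating.

The final question asks whether $U$ exceeds a threshold $R$, drawn uniformly from $[0,1]$ at each asking and recorded as part of $W$. The reply is yes with probability $\Phi(u+b_c-R)$, where $\Phi$ is the normal distribution function and $b_c$ is a cell-specific bias. Suppose that a finite signed measure $m$ on $[0,1]$ satisfies $\int\Phi(u+b_c-r)\,m(du)=0$ for almost every $r\in[0,1]$. By analyticity this holds for all $r$. Differentiating shows that a Gaussian convolution of $m$ vanishes, so $m=0$. Assumptions 4 and 5(i) follow. Four yes/no answers thus identify this model, and the researcher need not know any of these functional forms.

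Separation is typical once there are enough questionnaires. By an *affine perturbation* we mean adding an affine function of $u$ to each $e_q(x|\cdot)$ with $q\in\mathcal E$ and to each $f_q(y|x,\cdot)$ with $q\in\mathcal L$. The added functions sum to zero over $x$ and over $y$, respectively.

**Theorem 4** *Suppose that Assumptions 1–4 and 5(i) hold, $\mathcal U=[0,1]^d$, and all $e_q$ and $f_q$ are positive and continuously differentiable in $u$. Let*

$$|\mathcal E|>(|\mathcal X|-1)(d+1),\qquad|\mathcal L|>(|\mathcal Y|-1)(d+1).$$

*Then, for Lebesgue-almost every affine perturbation that keeps the probabilities positive, the complete model is identified.*

Only the side effects of the questionnaires are perturbed. The undisturbed model is held fixed and need not be generic. It may, for example, have no treatment effect or a constant odds ratio, both of which violate the eigenvalue condition in the main theorem of Hu (2021).

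## 4 Shorter Procedures and Validation

For a binary choice, Theorem 4 uses $d+2$ early questionnaires and four answers. Neither number can be lowered in the admissible class.

**Theorem 5** *(a) Let $X$ be binary, let $\pi$ have a positive continuous density on $[0,1]^d$ with $d\ge1$, and let each $\kappa_c$ be one-to-one. If $|\mathcal E|\le d+1$, then for any $\mathcal L$ there is a nonempty $C^1$-open set of response probabilities $(e_q,f_q)$ satisfying Assumption 1 at which the ATE is not identified.*

*(b) Consider an admissible model in which some $p_{0c}(U)$ is nondegenerate. Suppose that the likelihood ratios between any two values of $U$ are uniformly bounded, both for $(Z,C)$ in each arm and for the answers in each cell. Suppose also that, in each cell, any four or fewer distinct values of $U$ have linearly independent reporting laws. Then another admissible model has the same distribution of $(Q,Z,X,Y,W_1,W_2,W_3)$ and a different distribution of $(p_{0c}(U))_c$.*

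Part (b) applies to the Example when $Z$ is not recorded and $p_0$ varies with $U$. The fourth answer serves only to rule out incomplete models. If completeness is imposed on every candidate, the proof of Theorem 1 shows that three answers suffice.

Hu (2021) suggests validating a survey against a randomized trial of the treatment. The present design has checks of its own. The first concerns Assumption 2, which could fail because answering changes the respondent's state of mind.

**Proposition 1** *Condition on a cell and let $S_0=U$. Suppose that, given the past, the answer and new state $(W_t,S_t)$ are drawn from an arbitrary kernel that depends only on $S_{t-1}$ and is the same for all $t$. Assume that*

*(i) distinct distributions of the current state give distinct distributions of the next answer, and*

*(ii) $E[h(S_1)\mid W_1]=0$ implies $h(S_1)=0$ for bounded $h$.*

*Then $S_t=U$ almost surely for all $t$, so that Assumption 2 holds, if and only if $W_1\overset{d}{=}W_2$ and $(W_1,W_2)\overset{d}{=}(W_1,W_3)$.*

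This is a nonparametric version of the three-wave argument of Heise (1969). It complements Theorem 1, where independence makes completeness observable. Here completeness makes independence observable.

The second check concerns the premise that the questionnaires leave $U$ unchanged.

**Proposition 2** *Take the setting of Theorem 4, with Assumption 5(ii) and a nondegenerate $U$, but let the early questionnaires alter $U$. That is, in arm $q\in\mathcal E$ let $(X,U)$ have distribution $e_q(x|u)\pi(du)$, where the positive $C^1$ functions $e_q$ need only satisfy $\sum_x\int e_q(x|u)\,\pi(du)=1$. Add affine functions to these $e_q$. For almost every such addition that preserves this equation and positivity, no admissible model generates the data.*

## 5 Summary

A survey need not be noninvasive to reveal a complete causal model. Four conditionally independent repetitions of a complete question recover the reporting laws within each cell. Randomized questionnaires then link the cells through the movements they cause, provided they do not alter the unobservable or directly affect the later errors. The identified set ranges from the no-assumption bounds, when nobody moves, to a single point, when the movements separate the types.

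We have not determined the minimal number of early questionnaires for a choice with more than two values, or the minimal total over both dates. The results concern identification only, and estimation will be harder when the questionnaires have small effects. Continuous outcomes, and unobservables that are themselves choices, are not covered.

## 6 Appendix

We use three facts about standard Borel spaces (Kechris, 1995, Sections 14, 15 and 17).

- A one-to-one Borel map has a Borel image and a Borel inverse.
- A real Borel function that is constant on the fibers of a Borel map is a Borel function of that map.
- Two nonatomic finite measures with the same positive mass are related by a Borel isomorphism.

**Proof of Theorem 1.** Condition on $C=c$ and let $\mu$ be the distribution of $\Theta$. For bounded $g$ put $\hat g(\theta)=\int g\,d\theta$. Let $H$ be the closure of these functions in $L^2(\mu)$, and let $M_g$ be multiplication by $\hat g$, which is a bounded operator.

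Since $E[h(\Theta)g(W_1)]=\langle h,\hat g\rangle$, Assumption 4 says that $H=L^2(\mu)$. By (2), $\delta_c(g)$ is the squared distance from $\hat g^2$ to $H$. Assumption 4 therefore implies $\delta_c(g)=0$.

Conversely, suppose that $\hat g^2\in H$ for all bounded $g$. Polarization gives $\hat g_1\hat g_2\in H$, and continuity gives $M_gH\subset H$. Since $1\in H$, the space $H$ contains every product $\hat g_1\cdots\hat g_n$. These products are bounded, are closed under multiplication and generate the Borel $\sigma$-field of the space of reporting laws. By the monotone class theorem their span is dense in $L^2(\mu)$. This proves the equivalence.

Now take a second model that satisfies Assumption 2 and has the same observed distribution, and mark its objects with primes. It also has $\delta_c\equiv0$, so the functions $\hat g$ are dense in $L^2(\mu')$. In both models,

$$\langle\hat g_1,\hat g_2\rangle=E[g_1(W_1)g_2(W_2)],\qquad
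\langle M_g\hat g_1,\hat g_2\rangle=E[g(W_1)g_1(W_2)g_2(W_3)].$$

By the first identity, $\hat g\mapsto\hat g$ extends to a unitary map $V:L^2(\mu)\to L^2(\mu')$ with $V1=1$. By the second identity and boundedness, $VM_g=M'_gV$. Hence

$$\int\hat g_1\cdots\hat g_n\,d\mu=\langle M_{g_1}\cdots M_{g_n}1,1\rangle=\int\hat g_1\cdots\hat g_n\,d\mu'$$

for all $n$. The monotone class theorem gives $\mu=\mu'$.

Finally, let $\varphi_q(\theta)=\Pr(Q=q\mid\Theta=\theta,C=c)$. The observed numbers $E[1\{Q=q\}g(W_1)\mid C=c]=\langle\varphi_q,\hat g\rangle$ determine $\varphi_q$, because $H=L^2(\mu)$. This determines $\nu_{qc}=\varphi_q\,\mu\,\Pr(C=c)/\Pr(Q=q)$. Q.E.D.

**Proof of Theorem 2.** Under (5), a $\nu_{0c}$-null set of values of $\theta_c$ is $\gamma$-null, because $\rho_c>0$. So $\Gamma$ does not depend on the versions of $r_{qc}$.

Take an admissible model $(\pi',p',\kappa')$ that generates the data. By Theorem 1 it has the true measures $\nu_{qc}$. For $q=0$ this is (5) for its distribution of types. By Assumption 3, $p'_{qc}=p'_{0c}\,r'_{qc}(\kappa'_c)$ for some function $r'_{qc}$. Then $\nu_{qc}=r'_{qc}\nu_{0c}$, so $r'_{qc}$ is a version of $r_{qc}$. Equation (3) follows from $\sum_cp'_{qc}=1$, and (4) follows from $e'_q=e'_0$ for late arms.

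Conversely, take $\gamma\in\Gamma$. Let the unobservable be the candidate type itself, drawn from $\gamma$ independently of $Q$. Set $\kappa'_c=\theta_c$ and $p'_{qc}=\rho_cr_{qc}(\theta_c)$, with $r_{0c}=1$. By (3) and (4), these are probabilities that satisfy Assumption 1. Assumption 3 holds by construction. By (5), $(Q,C,\Theta)$ has its true distribution.

Draw $Z$ from its true conditional distribution given $(Q,C,\Theta)$, and draw the four answers independently from $\Theta$. In the true model, too, the answers are independent draws from $\Theta$ given $(Q,Z,C,\Theta)$. The observed distributions therefore agree. Q.E.D.

**Proof of Corollary 1.** In any admissible model that generates the data,

$$ATE=\Pr(X=1,Y=1)-\Pr(X=0,Y=1)+E[e_0(0|U)f_0(1|1,U)]-E[e_0(1|U)f_0(1|0,U)].$$

The two expectations lie in $(0,\Pr(X=0))$ and $(0,\Pr(X=1))$. So the ATE lies in the stated interval.

For the converse, fix $s\in(0,1)$. Let $w$ be a positive distribution on the cells under which $Y=1$ has probability $s$ given $X=1$ and $1-s$ given $X=0$. For small $\epsilon>0$ form one group for each cell $c$. Give it cell probabilities $(1-\epsilon)1_{\{c\}}+\epsilon w$ and population share $(\Pr(C=c)-\epsilon w_c)/(1-\epsilon)$. These groups reproduce the distribution of $C$, and their ATE tends to $s-\Pr(Y\ne X)$ as $\epsilon\to0$. Mixing two such populations attains any value in the interval.

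Represent the groups as subintervals of $[0,1]$ with Lebesgue measure. Let $p'_c(u)$ be the resulting cell probabilities, the same in every arm. For each $c$, let $\kappa'_c$ be a Borel isomorphism that carries $p'_c(u)\,du$ to $\nu_{0c}$. Since $r_{qc}=1$, the distribution of types belongs to $\Gamma$, and the model generates the data as in Theorem 2. It satisfies Assumption 4 by Theorem 1. Q.E.D.

**Proof of Theorem 3.** (a) Take $\gamma\in\Gamma$. By (5) and Assumption 5(i), $\gamma$-almost surely $\theta_c=\kappa_c(u_c)$ for a unique $u_c\in\mathcal U$. The distribution of $u_c$ has the same null sets as $\pi$. Put $\lambda_c=\rho_c/p_{0c}(u_c)>0$. Since $r_{qc}(\kappa_c(u))=p_{qc}(u)/p_{0c}(u)$,

$$\rho_c\big(r_{qc}(\theta_c)-1\big)=\lambda_c\big(p_{qc}(u_c)-p_{0c}(u_c)\big).$$

Equation (4) becomes

$$\sum_y\lambda_{xy}\,e_0(x|u_{xy})\,D_{xy}(u_{xy})=0.$$

By Assumption 5(ii), $u_{xy}=u_x$ and $\lambda_{xy}=\lambda_x$ do not depend on $y$. Equation (3) then becomes

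$$\sum_x\lambda_xD_x(u_x)=0.\tag{6}$$

By Assumption 5(iii), $u_x=u$ and $\lambda_x=\lambda$ do not depend on $x$. Both $\rho$ and $p_0(u)$ sum to one, so $\lambda=1$. Thus $\gamma$ is the distribution of $T(u)$ when $u$ has some distribution $\pi'$. Equation (5) gives $p_{0c}\pi'=p_{0c}\pi$, so $\pi'=\pi$.

(b) Write $D=D_1=-D_0$, and suppose that Assumption 5(iii) fails.

Suppose first that $D=0$ on a set of positive probability. Split each $u$ in that set into two equally likely types with the same $\kappa$ and $f_0$. Give them probabilities $e_0(1|u)\pm\frac12e_0(0|u)e_0(1|u)$ of choosing $X=1$. Equations (4), (5) and (6) still hold, so $\Gamma$ has a second element.

Otherwise $D\ne0$ almost surely. Put $\sigma=|D|\pi$ and $a_x(u)=e_0(x|u)/|D(u)|$. Let $\chi$ be any measure on pairs $(u_0,u_1)$ that has both marginals equal to $\sigma$ and under which $D(u_0)$ and $D(u_1)$ have the same direction. With $N=a_0(u_0)+a_1(u_1)$, define

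$$\theta_{xy}=\kappa_{xy}(u_x),\qquad\rho_{xy}=a_x(u_x)f_0(y|x,u_x)/N.\tag{7}$$

Let $\gamma_\chi$ be the distribution of this type under $N\chi$. The marginal conditions show that $N\chi$ is a probability measure and that (5) holds. Here $\lambda_x=1/(N|D(u_x)|)$, so (4) holds, and (6) holds because the directions agree. Hence $\gamma_\chi\in\Gamma$.

Now choose $\chi$ so that $u_0$ and $u_1$ are conditionally independent given their common direction. If they were almost surely equal, the conditional distributions would be point masses. The direction would then be one-to-one outside a null set, contrary to hypothesis. So $\gamma_\chi$ gives positive probability to types that are not of the form $T(u)$.

(c) As in (a), $u_{xy}=u_x$ and $\lambda_{xy}=\lambda_x$. The reporting maps of both models are free of $x$, so $u_x=u$. The competing reporting maps are one-to-one, so the competing type, and hence each $\lambda_x$, is a function of $u$. Equation (5) gives $\lambda_x(u)\pi'(du)=\pi(du)$ for every $x$. The $\lambda_x$ therefore coincide, and the proof ends as in (a). Q.E.D.

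**Lemma 1** *Let $G_1,\dots,G_k:[0,1]^d\to\mathbb R^m$ be $C^1$, with $m>(k-1)(d+1)$. Let $\mathcal A$ be a linear space of $k$-tuples of affine maps into $\mathbb R^m$. Call $(u_i,\lambda_i)_{i\le k}$, with all $\lambda_i>0$, regular if $A\mapsto\sum_i\lambda_iA_i(u_i)$ maps $\mathcal A$ onto $\mathbb R^m$. Then, for almost every $A\in\mathcal A$, the regular solutions of*

$$\sum_i\lambda_i(G_i+A_i)(u_i)=0$$

*all have $u_1$ in a single $\pi$-null set.*

**Proof.** Normalize $\lambda_1=1$ and let $n=\dim\mathcal A$. The pairs $(A,u_1)$ that admit a regular solution form the projection of a locally closed subset of a Euclidean space. This set is $\sigma$-compact and hence measurable.

Fix $u_1$ and let $t=(u_i,\lambda_i)_{i\ge2}$, which has $(k-1)(d+1)$ coordinates. At a regular point, one of finitely many $m\times m$ minors of the linear map is nonzero. Where a given minor is nonzero, the equation expresses $m$ coordinates of $A$ as a locally Lipschitz function of $t$ and the other $n-m$ coordinates.

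The values of $A$ that admit a regular solution thus lie in finitely many locally Lipschitz images of subsets of $\mathbb R^{n-m+(k-1)(d+1)}$. This dimension is below $n$, so the images are Lebesgue null. Fubini's theorem finishes the proof. Q.E.D.

**Proof of Theorem 4.** Apply Lemma 1 to $(D_x)_x$ and to each $(D_{xy})_y$, taking for $\mathcal A$ all affine tuples with zero sum. Suppose that $(u_i,\lambda_i)\ne(u_j,\lambda_j)$ for some $i$ and $j$. Take $A_i=h$, $A_j=-h$ and all other components zero. As $h$ ranges over affine maps, $\lambda_ih(u_i)-\lambda_jh(u_j)$ ranges over all of $\mathbb R^m$. So every configuration that violates separation is regular, and Assumptions 5(ii) and 5(iii) hold for almost every perturbation.

The perturbation preserves Assumptions 1–3 and 5(i). It multiplies the distribution of $U$ given $C=c$ by a factor bounded away from zero and infinity. The two $L^2$ norms are then equivalent, so Assumption 4 is also preserved. Theorem 3(a) applies. Q.E.D.

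**Proof of Theorem 5.** (a) Deleting arms preserves observational equivalence, and coordinate projections map open sets to open sets. We may therefore take $|\mathcal E|=d+1$. The construction in the second half of the proof of Theorem 2 does not use Assumption 4, so each $\gamma_\chi$ from (7) comes from an admissible model that generates the data.

Let $m_x(u)=\sum_yyf_0(y|x,u)$. The ATE under $\gamma_\chi$ is $\int F\,d\chi$, where

$$F(u,u')=\big(a_0(u)+a_1(u')\big)\big(m_1(u')-m_0(u)\big).$$

The true ATE corresponds to the diagonal $\chi$. Direct expansion shows that $F(u,u')+F(u',u)-F(u,u)-F(u',u')$ equals

$$\big(a_1(u)-a_1(u')\big)\big(m_0(u)-m_0(u')\big)-\big(a_0(u)-a_0(u')\big)\big(m_1(u)-m_1(u')\big).\tag{8}$$

Write $u=(t_1,\dots,t_d)$. Choose smooth positive response probabilities with $e_0=1/2$, $m_0$ constant, $m_1$ strictly increasing in $t_1$, and

$$D(u)=\eta(1+t_1)\big(1,\ (t_1-\tfrac12)^2,\ t_2,\dots,t_d\big)$$

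for a small $\eta>0$. Let $\psi(u)\in\mathbb R^d$ consist of the last $d$ coordinates of $D(u)$ divided by the first. It determines the direction of $D(u)$. At the points $\alpha=(\frac14,\frac12,\dots,\frac12)$ and $\beta=(\frac34,\frac12,\dots,\frac12)$, the map $\psi$ takes the same value and has a nonsingular derivative. Expression (8) is nonzero at $(\alpha,\beta)$, because $|D(\alpha)|\ne|D(\beta)|$.

Consider any response probabilities sufficiently close to these in $C^1$. By the inverse function theorem there are a ball $B$ around $\alpha$ and a diffeomorphism $\tau$ from $B$ onto a set near $\beta$ such that $\psi(\tau(u))=\psi(u)$. After shrinking $B$, the Jacobian of $\tau$ is bounded away from zero, and (8) has one strict sign at all pairs $(u,\tau(u))$.

Let $\omega$ be a small multiple of Lebesgue measure on $B$, so that $\omega+\tau_*\omega\le\sigma$. Let $\chi$ place $\sigma-\omega-\tau_*\omega$ on the diagonal, and add the images of $\omega$ under $u\mapsto(u,\tau(u))$ and $u\mapsto(\tau(u),u)$. Both marginals of $\chi$ equal $\sigma$. The ATE changes by the integral of (8) against $\omega$, which is nonzero.

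(b) Let $P_q(u)$ be the distribution of $(Z,C)$ given $Q=q$ and $U=u$. The new unobservable is $(u,u',\xi)$ with independent components. Here $u$ and $u'$ have distribution $\pi$, and $\xi$ is uniform on $\{\pm\sqrt{1+\epsilon},\pm\sqrt{1-\epsilon}\}$. Set

$$\tilde\kappa_c=\frac{1+\xi}{2}\kappa_c(u)+\frac{1-\xi}{2}\kappa_c(u'),\qquad
\tilde P_q=\frac{1+\xi^{-1}}{2}P_q(u)+\frac{1-\xi^{-1}}{2}P_q(u').$$

For small $\epsilon>0$, bounded likelihood ratios make these probability distributions, with $\tilde p_{0c}>0$. The restriction on late arms is linear and is preserved.

By linear independence, $\tilde\kappa_c$ reveals whether $u=u'$. If $u=u'$, it determines $u$. If not, it determines $(u,u',\xi)$ up to replacement by $(u',u,-\xi)$, since $\xi\ne\pm1$. In either case it determines $\tilde P_q$, so Assumption 3 holds.

Given $(Q,u,u',\xi)$, the distribution of $(Z,C,W_1,W_2,W_3)$ is a linear combination of $\xi^{-1},1,\xi,\xi^2,\xi^3$. These have expectations $0,1,0,1,0$ for every $\epsilon$. At $\epsilon=0$ the construction is the original model, so the observed distributions agree. However,

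$$\operatorname{Var}(\tilde p_{0c})=\tfrac12\big(1+E\xi^{-2}\big)\operatorname{Var}\big(p_{0c}(U)\big),$$

and $E\xi^{-2}=1/(1-\epsilon^2)>1$. Q.E.D.

**Proof of Proposition 1.** If the state never changes, the answers are independent and identically distributed given $U$, and both equalities hold.

Conversely, the first equality and (i) give $S_1\overset{d}{=}S_0$. All the states then have one distribution $\mu$. For bounded $g$ let

$$h(s)=E[g(W_3)-g(W_2)\mid S_1=s].$$

The second equality gives $E[h(S_1)\mid W_1]=0$, so $h=0$ $\mu$-almost everywhere by (ii). Apply this to a countable class of functions $g$ that determines distributions. For almost every $s$, the point mass at $s$ and the distribution of the state that follows $s$ then produce the same answer distribution. By (i) they are equal, so the state does not change. Q.E.D.

**Proof of Proposition 2.** Assumption 4 is preserved as in the proof of Theorem 4, so Theorem 1 applies. Any admissible model that generates the data therefore has its distribution of types in $\Gamma$. The argument for Theorem 3(a) then yields solutions of (6) in which the distribution of each $u_x$ has the same null sets as $\pi$.

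Let $\bar u=\int u\,\pi(du)$. The allowed perturbations are the affine tuples with $\sum_xA_x(\bar u)=0$. They include all tuples with zero sum, so every configuration with unequal pairs $(u_x,\lambda_x)$ is regular. A configuration with all $u_x=u\ne\bar u$ is also regular, as is seen by varying one $A_x$ among the affine maps that vanish at $\bar u$.

By Lemma 1, for almost every perturbation, all solutions of (6) have their first point in the union of $\{\bar u\}$ and a $\pi$-null set. This would force $\pi$ to be a point mass, a contradiction. Q.E.D.
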